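# Worst-Case Impact of Fake Agents on Information Cascades with Symmetric Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fake agents, who always report a purchase, affect an information cascade erratically: the outcome jumps at infinitely many values of their fraction. We ask which fraction serves them best, and how much of the buyers' welfare any fraction can destroy. We answer both questions in the model of Poojary and Berry, which has binary symmetric signals of quality $p$, zero ex-ante pay-off, a commonly known fraction, and ties resolved by the private signal. For a bad item, the probability of a buying cascade approaches its supremum as the fraction rises to $\sqrt{p(1-p)}/(1+\sqrt{p(1-p)})$, which is always below one third. For a good item, some fraction helps if and only if $p<(5+\sqrt5)/10$. Buyers always keep more than $1/(e-1)$ of their long-run welfare, and this constant is sharp. We also find the exact extremes when the fraction varies with time and the public history while staying bounded away from one. The sharp welfare constant is then $3/(2e)$. For such variable fractions and arbitrary finite symmetric signals, it is $1/2$.

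## 1 Introduction

Suppose that buyers visit an online store one at a time to decide on an item of unknown quality. Each has a noisy private impression of the item and sees what earlier visitors did. Once the record is convincing enough, a rational buyer disregards its own impression, and so does everyone after it. This is an *information cascade* [1], [2], and it can settle on the wrong action.

Poojary and Berry [3] add *fake agents* to this market. Each visitor is fake with probability $\epsilon$, and a fake visitor always reports a purchase. Raising $\epsilon$ makes reported purchases more frequent but less persuasive, and neither effect consistently prevails. The main result of [3] is a sequence of thresholds $\epsilon_2<\epsilon_3<\cdots$ at which the probability of a buying cascade jumps down and the buyers' welfare jumps up.

That result compares a fraction with its immediate neighbours. A seller choosing among all fractions, or a platform that wants a guarantee against all of them, faces a global question: *what is the most that fake agents can do?* Since the outcome jumps infinitely often, first-order conditions do not answer it. We answer it exactly for every signal quality. The seller of a bad item does best with a minority of fake agents, whereas buyers do worst when nearly every agent is fake.

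### 1.1 Our Contributions

Except in the last contribution below, we keep the binary signals, zero ex-ante pay-off and tie-breaking rule of [3].

First, we find one smooth, strictly decreasing function that bounds the probability of a buying cascade from above in both states and bounds the welfare from below. All three bounds become equalities just below every threshold (Theorem 1).

Secondly, we show that the best fraction for a bad item lies just below the first threshold, $\epsilon_2<1/3$ (Theorem 2). For a good item, a constant fraction of fake agents can help exactly when $\sqrt{p/(1-p)}$ is less than the golden ratio (Theorem 3).

Thirdly, we prove that every positive fraction lowers the long-run welfare, and that the infimum is approached as $\epsilon\to1$. The share of welfare that survives always exceeds $1/(e-1)\approx0.582$, and no larger constant is valid (Theorem 4).

Fourthly, we solve both extremal problems when the fraction may depend on time and on the public history, provided it stays bounded away from one (Theorems 5 and 6). The welfare constant becomes $3/(2e)\approx0.552$. Each extreme is approached by a schedule that is constant except at a single agent.

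Lastly, we allow these variable fractions together with any finite symmetric signal. The sharp constant is then $1/2$ (Theorem 7).

### 1.2 Related Work

The closest work is [3]. From it we take the model, the random walk, the thresholds and the idea of dividing the walk into stages. The closed forms for the limits at the thresholds and at $\epsilon\to1$ are also due to [3]. Its comparisons across the whole range of $\epsilon$ are numerical. For example, it observes from a plot at $p=0.7$ that every positive fraction lowers welfare. It names time-varying fractions as a direction for future work.

Non-monotone effects of unbiased observation errors were found earlier in [4]. Later papers on fake agents study ex-ante bias and tie-breaking [5] and two opposing types of fake agents [6]. We know of no earlier determination of the best fraction or of the worst-case welfare ratio.

Our starting inequalities are Wald's bounds for sequential tests [7]. The same boundedness of public beliefs underlies incomplete learning in [8]. These bounds already give the lower bound $1/2$, so the new part of Theorem 7 is its sharpness. The larger constants require control of how far the public belief overshoots a cascade boundary. For variable fractions, we obtain this control by a verification argument of the kind used in gambling theory [9].

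Other designers have been studied. The sender in [10] chooses what information to release, the sender in [11] chooses the buyers' private signals, and [12] optimizes the arrival rate of agents who reveal their signals. Our fake agents have no information and control only how often they appear.

### 1.3 Organisation

Sections 2 and 3 recall the model and its cascades. Section 4 derives the smooth bound, which Section 5 applies to the fake agents and Section 6 to the buyers. Section 7 treats variable fractions and Section 8 general symmetric signals. Section 9 concludes. The longer calculations are in the Appendices.

## 2 Model

An item has a value $V\in\{G,B\}$, good or bad with equal probability. Agents $i=1,2,\ldots$ choose in turn to buy $(Y)$ or not to buy $(N)$. Buying pays $1/2$ if $V=G$ and $-1/2$ if $V=B$. Not buying pays $0$.

Each agent has a private signal in $\{H,L\}$. Given $V$, the signals are independent, with
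$$\mathbb P(H\mid G)=\mathbb P(L\mid B)=p\in(1/2,1).$$
Independently of everything else, each agent is *fake* with a commonly known probability $\epsilon\in[0,1)$. A fake agent reports $Y$. An *ordinary* agent sees its signal and all earlier reports, takes the action with the higher expected pay-off, and reports that action. When indifferent, it follows its signal.

Throughout, we write
$$\alpha=\frac p{1-p},\qquad t=\frac{\log\alpha}{\alpha-1}.$$
The inequality $x<2\sinh(x/2)$ at $x=\log\alpha$ gives
$$t<\alpha^{-1/2}<1. \tag{1}$$

## 3 Cascades and Welfare

Let $\ell_i$ be the likelihood ratio of the first $i$ reports, $B$ against $G$, and write $\ell_i=\alpha^{-h_i}$. An ordinary agent follows its signal as long as the current value of $h$ lies in $[-1,1]$. In that range,
$$a:=\mathbb P(Y\mid G)=p+(1-p)\epsilon,\qquad b:=\mathbb P(N\mid B)=p(1-\epsilon).$$
Put $\bar a=1-a$, so that $b=\alpha\bar a$. Define $\eta$ and $\theta$ by
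$$\alpha^\eta=\frac a{1-b},\qquad \theta=\frac1\eta .$$
Bayes' rule gives the following description.

**Property 1** ([3]). *The walk $h_i$ starts at $0$. It rises by $\eta$ after a $Y$ and falls by $1$ after an $N$. It stops in a permanent $Y$ cascade on exceeding $1$, and in a permanent $N$ cascade on falling below $-1$.*

Three consecutive $N$'s always stop the walk, so a cascade occurs almost surely. Let $\ell_\infty=\alpha^{-h_\infty}$ be the final likelihood ratio.

As $\epsilon$ increases from $0$ to $1$, $\theta$ increases from $1$ to $\infty$. The threshold $\epsilon_r$ is the fraction at which $\theta=r$. In particular,
$$\epsilon_2=\frac{\sqrt\alpha}{1+\sqrt\alpha+\alpha}=\frac{\sqrt{p(1-p)}}{1+\sqrt{p(1-p)}}<\frac13. \tag{2}$$

Let $P^V(\epsilon)$ be the probability of a $Y$ cascade given $V$. The *asymptotic welfare* $\Pi(\epsilon)$ is the limit of the expected pay-off of an ordinary agent as its index grows. Then
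$$4\Pi=P^G-P^B=\mathbb E\big[(1-\ell_\infty)^+\mid G\big]. \tag{3}$$
This is also the total variation distance between the laws of the history in the two states. Without fake agents, the walk stops at $\pm2$, so
$$P^G(0)=\frac{\alpha^2}{\alpha^2+1},\qquad P^B(0)=\frac1{\alpha^2+1},\qquad 4\Pi(0)=\frac{\alpha^2-1}{\alpha^2+1}. \tag{4}$$

**Lemma 1** (Wald's inequalities [7]). *We have*
$$\alpha P^B\le P^G\le\alpha^2P^B,\qquad \alpha(1-P^G)\le1-P^B\le\alpha^2(1-P^G), \tag{5}$$
*and hence*
$$\frac{\alpha-1}{\alpha+1}\le4\Pi\le\frac{\alpha^2-1}{\alpha^2+1}. \tag{6}$$

*Proof.* No step is longer than $1$. Thus $h_\infty\in(1,2]$ in a $Y$ cascade and $h_\infty\in[-2,-1)$ in an $N$ cascade. Summing over the histories of each kind gives (5). Adding the two chains in (5) gives $\alpha(1-4\Pi)\le1+4\Pi\le\alpha^2(1-4\Pi)$, which is (6). ∎

## 4 A Smooth Envelope for Cascades

Fix $\epsilon\in(0,1)$, so that $\theta>1$. The identities $b=\alpha\bar a$ and $1-b=a\alpha^{-\eta}$ give
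$$z:=\frac{\bar a}a=\frac{1-\alpha^{-\eta}}{\alpha-1}. \tag{7}$$
This is strictly concave in $\eta$ and vanishes at $\eta=0$. Therefore $z/\eta$ decreases in $\eta$, and
$$1/\alpha\le\theta z<t,\qquad \theta z\to t\ \text{ as }\theta\to\infty. \tag{8}$$

For real $s\ge0$, define
$$J_s=a^{-s}-s\bar a.$$
This is convex in $s$, and $J_0=1$. It is increasing because $\log(1/a)>\bar a$. Since $aJ_{s+1}-J_s=a\bar a(sz-1)$, (1) and (8) give
$$aJ_{s+1}\le J_s\qquad\text{for }0\le s\le\theta. \tag{9}$$

### 4.1 Stages of the walk

The recursion in [3] assumes that $\theta$ is irrational. Stopping the walk as soon as it touches $1$ gives bounds for every $\theta$. For $j\ge1$, put
$$r_j=\lceil j\theta\rceil-\lceil(j-1)\theta\rceil,\qquad y_j=\eta\lceil j\theta\rceil-j\in[0,\eta),$$
with $y_0=0$. Let $k_s=s\bar aa^s$ and $\lambda_j=(1-k_{r_j})\prod_{i<j}k_{r_i}$.

**Lemma 2.** *The weights $\lambda_j$ sum to one, and*
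$$P^G\le\sum_{j\ge1}\frac{\lambda_j}{J_{r_j}},\qquad 4\Pi\ge\sum_{j\ge1}\lambda_j\,\frac{1-\alpha^{-1-y_j}}{J_{r_j}}. \tag{10}$$
*The first inequality is strict if $\theta$ is an integer.*

*Proof.* Let $\mathcal A$ be the event that the walk reaches $[1,\infty)$ before falling below $-1$. Stage $j$ starts at $y_{j-1}$. From there, $r_j$ is the least number of $Y$'s needed to reach $[1,\infty)$. There are three possibilities.

- No $N$ precedes the $r_j$-th $Y$. Then $\mathcal A$ occurs, with the walk at $1+y_j$.
- Exactly one $N$ precedes it, in one of $r_j$ positions. The walk stays in $[-1,1)$ and arrives at $y_j$, where the next stage starts.
- A second $N$ precedes it. The walk then falls below $-1$.

Given $G$, the first two possibilities have probabilities $a^{r_j}$ and $k_{r_j}$. So $\lambda_j$ is the probability that stage $j$ is the last. Given this, $\mathcal A$ has probability $a^{r_j}/(1-k_{r_j})=1/J_{r_j}$. The histories in question have likelihood ratio $\alpha^{-1-y_j}$. Hence the two sums in (10) equal $\mathbb P(\mathcal A\mid G)$ and $\mathbb P(\mathcal A\mid G)-\mathbb P(\mathcal A\mid B)$.

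Every $Y$ cascade lies in $\mathcal A$, which gives the first inequality. The remaining histories in $\mathcal A$ end in an $N$ cascade and are more likely under $B$, which gives the second. If $\theta$ is an integer, then $\theta$ consecutive $Y$'s followed by three $N$'s form such a history. ∎

Let $n=\lceil\theta\rceil\ge2$ and $\delta=n-\theta$, and suppose that $\delta>0$. Every $r_j$ is $n-1$ or $n$. The first
$$m=\lceil1/\delta\rceil-1$$
stages have $r_j=n$ and $y_j=j\delta\eta>0$. Here $m\ge1$ and $\delta\ge1/(m+1)$. With $w=k_n$, the later stages have total weight $w^m$. Lemma 2 therefore yields
$$P^G\le\frac1{J_n}+w^m\Big(\frac1{J_{n-1}}-\frac1{J_n}\Big). \tag{11}$$

### 4.2 The envelope

Regard $a$ as a function of $\theta\ge1$ through (7), and define
$$g(\theta)=\frac1{J_\theta}=\frac1{a^{-\theta}-\theta(1-a)}.$$

**Theorem 1.** *For every $p\in(1/2,1)$ and $\epsilon\in(0,1)$,*
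$$P^G(\epsilon)\le g(\theta),\qquad P^B(\epsilon)\le\frac{g(\theta)}\alpha,\qquad 4\Pi(\epsilon)\ge\Big(1-\frac1\alpha\Big)g(\theta).$$
*For every integer $r\ge2$, all three become equalities in the limit $\epsilon\uparrow\epsilon_r$.*

*Proof.* We begin with the cascade probabilities. If $\theta$ is an integer, the bound on $P^G$ is immediate from (10). Otherwise we use (11). Maximizing over $a$ gives
$$n\bar aa^{n-1}\le(1-1/n)^{n-1}\le1/2.$$
Thus $w\le a/2$, and
$$w^m\le a2^{-m}\le\frac a{m+1}\le a\delta .$$
Convexity gives $\delta(J_n-J_{n-1})\le J_n-J_\theta$. By (9), $a/J_{n-1}\le1/J_n\le1/J_\theta$. Consequently,
$$w^m\Big(\frac1{J_{n-1}}-\frac1{J_n}\Big)\le\frac{a\delta(J_n-J_{n-1})}{J_{n-1}J_n}\le\frac{J_n-J_\theta}{J_\theta J_n}=\frac1{J_\theta}-\frac1{J_n}.$$
So $P^G\le g(\theta)$, and (5) gives the bound on $P^B$.

For the welfare, Lemma 2 shows that it suffices to prove, for each $j$,
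$$\frac{1-\alpha^{-1-y_j}}{J_{r_j}}\ge\frac{1-1/\alpha}{J_\theta}. \tag{12}$$
If $r_j\le\theta$, this follows from $y_j\ge0$ and $J_{r_j}\le J_\theta$. Otherwise $r_j\in(\theta,\theta+1)$, and we consider the concave function
$$\phi(s)=(1-\alpha^{-s\eta})J_\theta-(1-1/\alpha)J_s .$$
We have $\phi(\theta)=0$. By (7), $1-\alpha^{-1-\eta}=(1-1/\alpha)/a$, so (9) gives $\phi(\theta+1)\ge0$. Hence $\phi(r_j)\ge0$. Since $1+y_j=y_{j-1}+r_j\eta\ge r_j\eta$, this proves (12).

The limits are those computed in [3], and we recall why they hold. As $\epsilon\uparrow\epsilon_r$, we have $n=r$ and $m\to\infty$. In the first $m$ stages, reaching $[1,\infty)$ starts a $Y$ cascade because $y_j>0$. In either state, the walk survives these stages with probability at most $2^{-m}$. So $P^V$ tends to $x^r/(1-r(1-x)x^r)$, where $x=a$ for $G$ and $x=1-b$ for $B$. At $\epsilon_r$ we have $(1-b)^r=a^r/\alpha$ and $b=\alpha\bar a$. The limits are therefore $g(r)$ and $g(r)/\alpha$. ∎

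The idea behind (12) is that a long stage makes a $Y$ cascade harder to reach, but also makes that cascade rest on more evidence. The extra evidence always compensates the buyers.

The envelope is monotone, although the quantities that it bounds are not. Appendix A proves the following.

**Lemma 3.** *The function $g$ is strictly decreasing on $[1,\infty)$, with*
$$g(1)=\frac{\alpha(\alpha+1)}{\alpha^2+\alpha+1},\qquad \lim_{\theta\to\infty}g(\theta)=\frac1{e^t-t}.$$

## 5 The Best Fraction for the Fake Agents

Write $o=a/\bar a$ for the odds of a $Y$ given $G$. Substitution gives $J_2=1+1/\Omega(o)$, where
$$\Omega(o)=\frac{o^2(1+o)}{1+3o}.$$
At $\theta=2$, (7) gives $o=o_2:=\alpha+\sqrt\alpha>2$. Since $\Omega$ is increasing and $\Omega(2)=12/7$,
$$g(2)=\frac{\Omega(o_2)}{1+\Omega(o_2)}>\frac{12}{19}. \tag{13}$$

Theorem 1 and Lemma 3 show that no fraction above $\epsilon_2$ reaches this value. Below $\epsilon_2$ the envelope exceeds $g(2)$, so a separate estimate is needed. It is proved in Appendix B.

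**Lemma 4.** *If $0<\epsilon<\epsilon_2$, then $P^G(\epsilon)<g(2)$.*

### 5.1 Promoting a bad item

**Theorem 2.** *For every $p\in(1/2,1)$,*
$$P^G(\epsilon)<g(2)\ \text{ for all }\epsilon\in(0,1),\qquad P^B(\epsilon)<\frac{g(2)}\alpha\ \text{ for all }\epsilon\in[0,1).$$
*Both bounds are approached as $\epsilon\uparrow\epsilon_2$.*

*Proof.* The bound on $P^G$ follows from Lemma 4 if $\theta<2$, from the strict case of Lemma 2 if $\theta=2$, and from Theorem 1 and Lemma 3 if $\theta>2$. For $\epsilon>0$, (5) then gives the bound on $P^B$. For $\epsilon=0$, (4) and (13) give $P^B(0)\le1/(2\alpha)<g(2)/\alpha$. The limits are part of Theorem 1. ∎

**Property 2.** *Any fraction $\epsilon\ge\epsilon_2$ is strictly worse for the fake agents, in both states, than all fractions sufficiently close to $\epsilon_2$ from below. In particular, they never benefit from making up a third or more of the market, even if they cost nothing.*

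A $Y$ cascade requires $\ell_\infty<1/\alpha$. So even a sender who could release arbitrary public information, as in [10], could not start one with probability above $1/\alpha$ when the item is bad. By (13), fake agents with no information obtain more than $12/19$ of this bound. Their share tends to one as $p\to1$. The probability of a wrong $Y$ cascade then rises from order $(1-p)^2$ to order $1-p$.

### 5.2 Promoting a good item

For a good item, the alternative of using no fake agents is competitive.

**Theorem 3.** *Let $p^*=(5+\sqrt5)/10\approx0.7236$. If $1/2<p<p^*$, then $P^G(\epsilon)>P^G(0)$ for all $\epsilon$ sufficiently close to $\epsilon_2$ from below. If $p^*\le p<1$, then $P^G(\epsilon)<P^G(0)$ for every $\epsilon\in(0,1)$.*

*Proof.* By Theorem 2, (4) and (13), it suffices to compare $\Omega(o_2)$ with $\alpha^2$. Put $\sigma=\sqrt\alpha$, so that $o_2=\sigma(1+\sigma)$. Then $\Omega(o_2)-\alpha^2$ has the sign of
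$$(1+\sigma)^2(1+\sigma+\sigma^2)-\sigma^2(1+3\sigma+3\sigma^2)=(1+\sigma-\sigma^2)(1+2\sigma+2\sigma^2).$$
This is positive exactly when $\sigma<(1+\sqrt5)/2$, that is, when $p<p^*$. ∎

## 6 Worst-Case Welfare for Ordinary Agents

**Theorem 4.** *For every $p\in(1/2,1)$ and $\epsilon\in(0,1)$,*
$$\frac{\Pi(0)}{e-1}<\frac{1-1/\alpha}{4(e^t-t)}<\Pi(\epsilon)<\Pi(0). \tag{14}$$
*The second expression is the infimum of $\Pi(\epsilon)$ over $\epsilon$, and*
$$\inf_{p,\epsilon}\frac{\Pi(\epsilon)}{\Pi(0)}=\frac1{e-1}.$$

*Proof.* For $\epsilon>0$, a $Y$ cascade has $h_\infty\le1+\eta<2$. The upper bound in Lemma 1 is then strict, which gives the last inequality. The middle inequality follows from Theorem 1 and Lemma 3. Taking $\epsilon$ just below $\epsilon_r$ and letting $r\to\infty$ identifies the infimum.

Put $u=\alpha^{-1/2}\in(0,1)$. By (4), the ratio of this infimum to $\Pi(0)$ is
$$\frac{1+u^4}{(1+u^2)(e^t-t)}. \tag{15}$$
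We have
$$\frac{1+u^4}{1+u^2}-\frac{3+u^4}4=\frac{(1-u^2)^3}{4(1+u^2)}>0.$$
Next, $(e^x-1)/x^3$ decreases on $(0,1]$, because its logarithmic derivative is at most $1-2/x$. Hence $e^x-1>(e-1)x^3$ on $(0,1)$. Integrating from $u$ to $1$ and using (1) gives
$$e^t-t<e^u-u<(e-1)\frac{3+u^4}4.$$
So (15) exceeds $1/(e-1)$. It tends to this value as $p\downarrow1/2$, since then $u,t\to1$. ∎

**Property 3.** *No constant fraction of fake agents destroys as much as $42\%$ of the asymptotic welfare. On the other hand, the upward jumps at the thresholds never restore the welfare of a market without fake agents.*

## 7 Effects of a Variable Fraction

We now let agent $i$ be fake with a probability $\epsilon^{(i)}$ that is a commonly known function of $i$ and of the earlier reports. We call such a rule a *policy* if its values are bounded away from one. A policy that depends only on $i$ is a *schedule*.

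Under a policy, an $N$ still lowers $h$ by $1$. A $Y$ raises $h$ by the step $\eta\in(0,1]$ that corresponds to the current fraction. A cascade occurs almost surely, and (3) and Lemma 1 continue to hold.

### 7.1 Cascade probabilities

**Theorem 5.** *For every $p\in(1/2,1)$, the suprema of $P^G$ and $P^B$ over all policies are $g(1)$ and $g(1)/\alpha$. Both are approached by schedules in which only the first agent can be fake.*

*Proof.* By (5),
$$1-P^G/\alpha\le1-P^B\le\alpha^2(1-P^G).$$
This gives $P^G\le g(1)$, and so $P^B\le g(1)/\alpha$.

Now let $\epsilon^{(1)}\to1$ and $\epsilon^{(i)}=0$ for $i\ge2$. With probability tending to one, the first report is $Y$, and it moves $h$ into $(0,1)$. From there, $Y$ starts a $Y$ cascade, $NN$ starts an $N$ cascade, and $NY$ returns to the same point. So $P^V$ tends to $x/(1-x(1-x))$, with $x=p$ for $G$ and $x=1-p$ for $B$. These are the stated values. ∎

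By Lemma 3, this schedule outperforms every constant fraction on a bad item. Its first report carries almost no information, but it turns the buyers' later ties into strict preferences for buying.

### 7.2 Welfare

**Theorem 6.** *For every $p\in(1/2,1)$, the infimum of the asymptotic welfare over all policies is*
$$\Pi_{\min}=\frac14\Big(1-\frac1\alpha\Big)e^{-t}(1+pt).$$
*It is approached by schedules with a constant fraction near one, except for a single agent who is surely ordinary. Moreover,*
$$\Pi_{\min}>\frac3{2e}\,\Pi(0),$$
*and $\Pi_{\min}/\Pi(0)\to3/(2e)$ as $p\downarrow1/2$.*

Appendix C gives the proof. Welfare exceeds the lower bound in (6) only because the walk overshoots a boundary. A fraction near one makes the upward steps small and so removes the upper overshoot. The surely ordinary agent is placed at the moment when every surviving history has $h$ just below $0$. Its report then takes the walk almost exactly to one of the two boundaries. The proof shows that no policy can avoid the overshoot incurred before that moment.

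## 8 General Case of Symmetric Signals

Consider a signal with finitely many values, each having positive probability in both states. We call it *symmetric* if its values come in pairs, labelled $H$ and $L$, whose probabilities are exchanged when the state is exchanged. In each pair, the $H$ value is at least as likely under $G$ as under $B$. An indifferent agent follows its label. Let $\alpha>1$ be the largest likelihood ratio of a value, and let $\Pi(0)$ be the welfare with this signal and no fake agents.

**Theorem 7.** *For every such signal and every policy,*
$$\frac\Pi{\Pi(0)}\ge\frac{\alpha^2+1}{(\alpha+1)^2}>\frac12.$$
*The infimum of this ratio over signals and policies is $1/2$, even among signals with six values.*

The proof is in Appendix D.

**Remark 1.** Without symmetry there is no positive constant. Let a binary signal equal $H$ with probability $2\kappa$ under $G$ and $\kappa$ under $B$, and let $\kappa\to0$. For fixed $\epsilon>0$, both the likelihood ratio of a $Y$ and the boundary for a $Y$ cascade are $1+O(\kappa)$. So $\Pi(\epsilon)=O(\kappa)$ by (3). Without fake agents, the first $\lfloor1/(2\kappa)\rfloor$ agents follow their signals until one of them buys. The probability that none buys tends to $e^{-1}$ under $G$ and $e^{-1/2}$ under $B$. Hence $4\Pi(0)\ge e^{-1/2}-e^{-1}-o(1)$.

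## 9 Conclusions and Future Work

In the binary model of [3], we determined the largest probability of a $Y$ cascade and the smallest welfare that fake agents can bring about. For a bad item, the best constant fraction lies just below the first threshold. Buyers keep more than $1/(e-1)$ of their welfare against constant fractions and more than $3/(2e)$ against arbitrary policies. Both constants are sharp.

These results use zero ex-ante pay-off and the rule that indifferent agents follow their signals. We make no claim for other starting beliefs or tie-breaking rules. For constant fractions and general finite symmetric signals, Theorems 4 and 7 place the best welfare constant between $1/2$ and $1/(e-1)$, and its exact value remains open.

## References

[1] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *Journal of Political Economy*, vol. 100, 1992.

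[2] A. V. Banerjee, "A simple model of herd behavior," *Quarterly Journal of Economics*, vol. 107, 1992.

[3] P. Poojary and R. Berry, "Impact of fake agents on information cascades," arXiv:2005.05518. Conference version: "Observational learning with fake agents," *IEEE ISIT*, 2020.

[4] T. N. Le, V. G. Subramanian, and R. A. Berry, "Information cascades with noise," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 3, 2017.

[5] P. Poojary and R. Berry, "Welfare effects of ex-ante bias and tie-breaking rules on observational learning with fake agents," *WiOpt*, 2023.

[6] Y. Han, "Markovian analysis of information cascades with fake agents," arXiv:2402.05076.

[7] A. Wald, "Sequential tests of statistical hypotheses," *Annals of Mathematical Statistics*, vol. 16, 1945.

[8] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, 2000.

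[9] L. E. Dubins and L. J. Savage, *How to Gamble If You Must*. McGraw-Hill, 1965.

[10] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

[11] I. Arieli, R. Gradwohl, and R. Smorodinsky, "Herd design," *American Economic Review: Insights*, vol. 5, 2023.

[12] Y. Peres, M. Z. Rácz, A. Sly, and I. Stuhl, "How fragile are information cascades?" *Annals of Applied Probability*, vol. 30, 2020.

## Appendix A: Proof of Lemma 3

At $\theta=1$ we have $a=p$, which gives $g(1)$. Since $a^{-\theta}=(1+z)^\theta$ and $\theta\bar a=\theta z/(1+z)$, the limit follows from (8).

For monotonicity, let
$$E(x)=\frac x{e^x-1}=\frac x2\coth\frac x2-\frac x2.$$
This function is convex, with $E(0)=1$ and $E(\log\alpha)=t$. Writing $E=E(\eta\log\alpha)$, we obtain
$$\theta(1-E)\ge1-t. \tag{16}$$

Differentiating (7) with respect to $\theta$ gives $z'=-Ez/\theta$. Hence $\bar a'=a^2z'=-Ea\bar a/\theta$. With $X=a^{-\theta}$,
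$$
\begin{aligned}
\Big(\frac1g\Big)'&=X\log\frac1a-\bar a-E\bar a(X-a)\\
&=X\Big(\log\frac1a-\bar a\Big)-\bar a^2+(1-E)\,\bar a\,(X-a).
\end{aligned}
$$
Here $\log(1/a)-\bar a\ge\bar a^2/2$. Bernoulli's inequality and (8) give $X\ge1+\theta z\ge1+1/\alpha$. They also give $X-a\ge\theta z+\bar a>\theta\bar a$. Combining these with (16) and (1),
$$\frac1{\bar a^2}\Big(\frac1g\Big)'>\frac{1+1/\alpha}2-1+(1-t)\ge\alpha^{-1/2}-t>0.\qquad∎$$

## Appendix B: Proof of Lemma 4

Here $1<\theta<2$, so $n=2$, $\delta=2-\theta\ge1/(m+1)$ and $w=2\bar aa^2\le8/27$. Put $\sigma=\sqrt\alpha$. By (7), $\sigma^2<o<o_2$.

*Step 1: a lower bound on $1-P^G$.* We have
$$1-\frac1{J_1}=\frac1{1+o+o^2},\qquad 1-\frac1{J_2}=\frac1{1+\Omega(o)}=\frac{1+3o}{1+3o+o^2+o^3}.$$
The first quantity is at least $3/10$ of the second, because
$$10(1+3o+o^2+o^3)-3(1+3o)(1+o+o^2)=7+17o+o(o-1)^2>0.$$
So (11) gives
$$1-P^G\ge\frac{1-\frac7{10}w^m}{1+\Omega(o)}.$$
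Since $1-g(2)=1/(1+\Omega(o_2))$, it suffices to prove
$$\frac7{10}w^m<g(2)\Big(1-\frac{\Omega(o)}{\Omega(o_2)}\Big). \tag{17}$$

*Step 2: eliminating $m$.* For $x\ge1$,
$$\frac{x\Omega'(x)}{\Omega(x)}=2-\frac{2x}{(1+x)(1+3x)}\ge\frac74. \tag{18}$$
Let $\beta=2\eta-1=\delta/(2-\delta)$, so that $1/(2m+1)\le\beta<1$. By (7) and the concavity of $1-\sigma^{-\beta}$ in $\beta$,
$$\frac{o_2}o=1+\frac{1-\sigma^{-\beta}}{\sigma-1}\ge1+\frac\beta\sigma .$$
Then (18) gives $\Omega(o_2)/\Omega(o)\ge1+7\beta/(4\sigma)$. Since $2m+1\le3^m$,
$$1-\frac{\Omega(o)}{\Omega(o_2)}\ge\frac7{4\sigma(2m+1)+7}\ge\frac{7\cdot3^{1-m}}{12\sigma+7}.$$
Also $w^m\le3^{1-m}w$.

Next, $o_2\ge2\sigma^{3/2}$, so (18) gives $\Omega(o_2)\ge\frac{12}7(o_2/2)^{7/4}\ge\frac{12}7\sigma^2$. Thus $g(2)\ge12\sigma^2/(12\sigma^2+7)$. Inequality (17) therefore follows from
$$wC(\sigma)<120, \tag{19}$$
where
$$C(\sigma)=(12\sigma+7)\Big(12+\frac7{\sigma^2}\Big)=144\sigma+84+\frac{84}\sigma+\frac{49}{\sigma^2}.$$

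*Step 3: proof of (19).* The function $C$ is convex, with $C(1)=361$ and $C(3/2)<378$. For $1\le\sigma\le3/2$, this gives $wC<\frac8{27}\cdot378=112$.

For $\sigma\ge3/2$, we have $o>\sigma^2>\sqrt3$, and so
$$\frac2w=\frac{(1+o)^3}{o^2}>o+3+\frac3o>\sigma^2+3+\frac3{\sigma^2}.$$
Therefore
$$\frac{120}w-C(\sigma)>60\Big(\sigma-\frac65\Big)^2+\frac{48}5+\Big(\frac{131}{\sigma^2}-\frac{84}\sigma\Big)\ge\frac{27}5+\frac{48}5-\frac{84^2}{4\cdot131}>0.\qquad∎$$

## Appendix C: Proof of Theorem 6

Put $c=1/(\alpha-1)$, so that $\alpha^{-c}=e^{-t}$. For a continuous convex function $f$ on $[0,\infty)$, define
$$Tf(\ell)=\int_0^1c\,x^{c-1}f(\ell x)\,dx.$$

**Lemma 5.** *Let $\ell_*\ge1/\alpha$, and let $f$ be convex and zero on $[0,\ell_*]$. Start from a likelihood ratio $\ell\in(\ell_*,\alpha]$. Run any policy until an $N$ is reported or the ratio is at most $\ell_*$. In the first case, collect the value of $f$ at the ratio just before that $N$. Given $G$, the expected amount collected is at least $Tf(\ell)$.*

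*Proof.* The function $Tf$ is convex, vanishes on $[0,\ell_*]$, and satisfies $\ell\,(Tf)'=c(f-Tf)$. A $Y$ moves $\ell$ to $\ell'=\ell\alpha^{-\eta}$, and (7) says that $\bar a/a=c(1-\ell'/\ell)$. The tangent at $\ell$ therefore gives
$$Tf(\ell')\ge Tf(\ell)-\frac{\bar a}a\big(f(\ell)-Tf(\ell)\big).$$
Equivalently, $a\,Tf(\ell')+\bar af(\ell)\ge Tf(\ell)$, whatever the current fraction. Under a policy, the steps $\eta$ are bounded below, so the run has bounded length. Iterating the inequality proves the lemma. ∎

*The lower bound.* Take $f_1(\ell)=\alpha(\ell-1)^+$ and $\ell_*=1$. An $N$ at a ratio $\ell\in(1,\alpha]$ starts a cascade with $\ell_\infty-\alpha=f_1(\ell)$. By Lemma 5, the expectation of $(\ell_\infty-\alpha)^+$ given $G$, starting from any history with such a ratio, is at least
$$Tf_1(\ell)=\ell-\alpha+(\alpha-1)\ell^{-c}.$$

Now take $f_2(\ell)=Tf_1(\alpha\ell)$ and $\ell_*=1/\alpha$, and start from $\ell_0=1$. A first $N$ at a ratio $\ell\in(1/\alpha,1]$ leads to $\alpha\ell\in(1,\alpha]$, where the preceding bound applies. A second use of Lemma 5 gives
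$$
\begin{aligned}
\mathbb E\big[(\ell_\infty-\alpha)^+\mid G\big]&\ge\int_{1/\alpha}^1c\,x^{c-1}\big[\alpha x-\alpha+(\alpha-1)(\alpha x)^{-c}\big]dx\\
&=1-\alpha+e^{-t}\Big(\alpha-\frac1\alpha+\log\alpha\Big).
\end{aligned}
$$

For $\ell\notin[1/\alpha,\alpha]$, we have
$$(\alpha+1)(1-\ell)^+\ge(\alpha-\ell)+(\ell-\alpha)^+.$$
Apply this to $\ell_\infty$, whose mean given $G$ is $1$. By (3),
$$4\Pi\ge\frac{e^{-t}(\alpha-1/\alpha+\log\alpha)}{\alpha+1}=\Big(1-\frac1\alpha\Big)e^{-t}(1+pt)=4\Pi_{\min}.$$

*Sharpness.* Choose a constant fraction with $1/n<\eta<1/(n-1)$, and change it to $0$ for agent $n+1$ alone. If the first $n$ reports contain no $N$, a $Y$ cascade starts. If they contain two or more, an $N$ cascade starts. If they contain exactly one, then $h_n=(n-1)\eta-1\in(-\eta,0)$.

In the last case, an $N$ from agent $n+1$ starts an $N$ cascade. A $Y$ from that agent, followed by one more $Y$, starts a $Y$ cascade. The extra $Y$ has probability tending to one as $n\to\infty$.

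By (8), $n\bar a\to t$ and $nb\to\alpha t$. Hence
$$P^G\to e^{-t}(1+pt),\qquad P^B\to e^{-\alpha t}\big(1+(1-p)\alpha t\big)=\frac{e^{-t}(1+pt)}\alpha,$$
and $\Pi\to\Pi_{\min}$.

*The constant.* With $u=\alpha^{-1/2}$,
$$\frac{\Pi_{\min}}{\Pi(0)}=e^{-t}(1+t+u^2)\,\frac{1+u^4}{(1+u^2)^2}.$$
For fixed $u$, this expression decreases in $t$. By (1), it exceeds
$$R(u)=e^{-u}(1+u+u^2)\,\frac{1+u^4}{(1+u^2)^2}.$$
On $(0,1)$,
$$\frac{R'(u)}{R(u)}=u(1-u)\left[\frac1{1+u+u^2}-\frac{4(1+u)}{(1+u^2)(1+u^4)}\right]<0,$$
because the first fraction is below $1$ and the second is above $2$. So the ratio exceeds $R(1)=3/(2e)$. It tends to that value as $p\downarrow1/2$. ∎

## Appendix D: Proof of Theorem 7

*The bound.* A cascade again starts exactly when $|h|>1$. While $|h|\le1$, the strongest $L$ value leads to $N$ and the strongest $H$ value leads to $Y$. The values leading to $N$ are those least favourable to $G$, and there are finitely many such sets. So an $N$ has probability bounded below and lowers $h$ by an amount bounded below. A cascade therefore occurs almost surely.

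No step is longer than $1$, so (6) holds both under the policy and without fake agents. Dividing its lower bound by its upper bound gives the inequality.

*Sharpness.* Fix $p$. From here on, let $\alpha=p/(1-p)$ and measure $h$ in units of $\log\alpha$. For small $\kappa>0$, each agent receives one of three binary symmetric signals, and knows which:

- with probability $\kappa$, an uninformative one;
- with probability $\kappa^2$, one with likelihood ratios $\alpha^{\pm(1+\kappa)}$;
- otherwise, one with likelihood ratios $\alpha^{\pm1}$.

A cascade now starts when $|h|>1+\kappa$. By (3), and averaging over both states,
$$4\Pi=\mathbb E\left[\frac{\alpha^{|h_\infty|}-1}{\alpha^{|h_\infty|}+1}\right].$$
We show that, as $\kappa\to0$, $|h_\infty|\to2$ in probability without fake agents, while $|h_\infty|\to1$ in probability under suitable policies. The welfare ratio then tends to $(\alpha^2+1)/(\alpha+1)^2$, and letting $p\downarrow1/2$ completes the proof.

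First suppose that there are no fake agents. Put
$$d=\frac\kappa{2\log\alpha}\Big(\frac1{1-p}-\frac1p\Big).$$
The following step sizes are correct up to $O(\kappa^2)$. At $h=0$, the uninformed agents split evenly, and either report moves $h$ by $1-d$. At $0<|h|<1$, they follow the sign of $h$. A report agreeing with that sign moves $h$ by $1-2d$, and the opposite report moves it by $1$.

Thus the walk goes from $0$ or $\pm d$ to one of $\pm(1-d)$. From $\pm(1-d)$, it either goes to $\mp d$ or stops at $\pm(2-3d)$. Over any fixed number of steps, the accumulated error is $O(\kappa^2)=o(d)$, so this description remains valid for small $\kappa$. Every second step stops the walk with probability bounded below. Hence $|h_\infty|\to2$ in probability.

For the policy, note that an $N$ at $0<h<1$ comes from one of the two informative $L$ values. It therefore lowers $h$ by $1+\nu$ for a fixed $\nu\in(0,\kappa)$. Choose $\epsilon^{(1)}\in[1-\kappa,1)$ so large that a first report of $Y$ moves $h$ into $(0,\nu)$. This report has probability $1-O(\kappa)$. Set $\epsilon^{(2)}=0$. Afterwards, use the fraction $1-\kappa$ when $h>0$ and the fraction $0$ otherwise. There are two cases.

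- Agent 2 reports $Y$. Then $h=1+O(\kappa)$. Each further $Y$ raises $h$ by $O(\kappa)$, whereas an $N$ lowers it by at least $1$.
- Agent 2 reports $N$. Then $h\in(-1-\kappa,-1)$, where only the strongest $H$ value leads to a purchase. Each further $N$ lowers $h$ by $O(\kappa^2)$, whereas a $Y$ raises it by $1+\kappa$.

In either case, stop at a cascade or at the first report that differs from that of agent 2. Given $G$, the likelihood ratio is a bounded martingale. If no report differs, its total change is $O(\kappa)$. If one does, it changes in a fixed direction by an amount bounded away from zero. By optional stopping, the latter event has probability $O(\kappa)$. The same holds given $B$, since the likelihood ratio is bounded. Hence $|h_\infty|=1+O(\kappa)$ with probability $1-O(\kappa)$. ∎
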